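# Small Subgraphs and the Computational Complexity of Rank-Approximating MAP in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding one of the $m$ most probable explanations in a Bayesian network is intractable for every constant $m$, and high tree-width is a known obstacle to this form of approximate MAP. Yet blind sampling reaches the top $2^{-r}$ fraction of all explanations in about $2^r$ trials, whatever the tree-width. We ask when the structure of the network allows one to do better. We show that the answer depends on the tree-width of the subgraphs with about $r$ vertices. For bounded degree and cardinality, the problem reduces deterministically to one exact MAP computation on a subgraph with $O(r)$ vertices, and it is at least as hard as exact binary MAP on every subgraph with $r$ vertices. For arbitrary degree and cardinality we give a randomized algorithm that loses only logarithmic factors in the subgraph size and the width. Under a weak hardness assumption on 3SAT, this yields a dichotomy for quasi-polynomial time at bounded cardinality. On planar and minor-free graphs with bounded cardinality, the cost of sampling drops from $2^r$ to $2^{O(\sqrt r)}$.

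## 1. Introduction

The MAP problem asks for the most probable joint value assignment to a set of explanation variables in a Bayesian network, given some evidence. It is hard to solve exactly, even when probabilities are easy to compute (Park & Darwiche, 2004). Kwisthout (2015) studied several relaxations, among them *rank-approximation*, where any of the $m$ best explanations is acceptable. He proved that this is NP-hard for every constant $m$, and that under the Exponential Time Hypothesis no general-purpose algorithm is efficient on networks of high tree-width.

These results do not say which rank *can* be guaranteed when the tree-width is high. There is an obvious baseline: the best of $O(2^r)$ uniformly random explanations probably lies in the top $2^{-r}$ fraction. In polynomial time this gives an inverse polynomial fraction. The baseline ignores the graph, whereas exact algorithms pay for its full tree-width. What does it cost, on a given graph, to reach the top $2^{-r}$ fraction?

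In combinatorial optimization, guarantees of this type are called domination ratios. Alon, Gutin, and Krivelevich (2004) showed how to match or beat a constant fraction of all solutions of Max-Cut and Max-$k$-SAT in deterministic polynomial time. A separate line of work uses the layering technique of Baker (1994) to approximate the *value* of an additive score on planar and more general graphs (Fox-Epstein, Levin, & Meierfrankenfeld, 2015; Romero, Wrochna, & Živný, 2023). Such value guarantees do not bound the rank, since one heavy term may account for nearly the whole score. We know of no earlier work that determines how the attainable rank depends on the graph, or that beats the exponent of blind sampling for arbitrary planar instances.

In this paper we show that reaching the top $2^{-r}$ fraction costs about as much as exact MAP on the hardest subgraph with about $r$ vertices. After some preliminaries (Section 2), we prove this up to a constant factor in $r$ for bounded degree and cardinality (Section 3). In Section 4 we remove both restrictions, at the price of logarithmic factors, and obtain the bound $2^{O(\sqrt r)}$ for graphs that exclude a minor. It follows that the top $n^{-\Omega(\log n)}$ fraction can be reached in polynomial time for $n$ binary variables on a planar graph. The same is true on a random regular graph, although its tree-width is linear. Section 5 gives the lower bounds and the dichotomy, and Section 6 concludes.

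## 2. Preliminaries

This section fixes notation and lists the published results that we use. Logarithms are to base 2.

### 2.1 Bayesian Networks

A Bayesian network $\mathcal B$ is a directed acyclic graph with a rational conditional probability table (CPT) for each variable. A MAP instance partitions the variables into an explanation set $\mathbf H$, an evidence set $\mathbf E$ with observed values $\mathbf e$, and an intermediate set $\mathbf I$. Let $n=|\mathbf H|\ge2$, and let $c\ge2$ bound the cardinality of the variables in $\mathbf H$. We write $\Omega(X)$ for the set of joint value assignments to $X$. The elements of $\Omega=\Omega(\mathbf H)$ are *explanations*, and they are compared by $\Pr(\mathbf h,\mathbf e)$. We write poly for a polynomial in the size of $\mathcal B$.

The moral graph joins any two variables that occur together in a CPT. The *explanation graph* $G$ has vertex set $\mathbf H$. Two of its vertices are adjacent if the moral graph has a path between them whose interior vertices, if any, all lie in $\mathbf I$. When $\mathbf I=\varnothing$ (the MPE problem), $G$ is the moral graph with the evidence removed.

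Each CPT meets at most one component of the subgraph that $\mathbf I$ induces in the moral graph. Inserting $\mathbf e$ and summing out each component therefore gives

$$\Pr(\mathbf h,\mathbf e)=\prod_j\varphi_j(\mathbf h),$$

where each *factor* $\varphi_j$ depends only on a clique of $G$.

Conversely, take any graph $G$ with rational factors in $[0,1]$ on its cliques. Make the vertices uniformly distributed roots, and add for each factor an observed child whose likelihood is that factor. Put a constant factor on every remaining edge. This is a MAP instance with explanation graph $G$, and its objective is proportional to the product of the factors. Our lower bounds use this construction. Like those of Kwisthout (2015), they concern algorithms that accept every network with the given graph.

Even blind sampling has to compare explanations. We therefore assume that **each factor can be evaluated in polynomial time**. This holds for all MPE instances, and whenever $\mathbf I$ induces bounded tree-width in the moral graph. For other instances, our time bounds hold with an inference call counted as one step.

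### 2.2 Tree-Width

A tree-decomposition of a graph is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a non-empty subtree. Its width is the largest bag size minus one, and $\mathrm{tw}(G)$ is the least possible width. Our parameter is

$$\mathrm{tw}_k(G)=\max\{\mathrm{tw}(G[X]) : |X|\le k\}.$$

It was studied by Mehta and Reichman (2022) and is closely related to the separation profile of Benjamini, Schramm, and Timár (2012). For example, the $n$-vertex square grid has $\mathrm{tw}_k=\Theta(\sqrt k)$ for $2\le k\le n$.

We use four known facts.

- **(T1)** A product of clique factors on a graph of tree-width $w$ can be maximized in time $c^{O(w)}\,\mathrm{poly}$. One finds a decomposition of width at most $2w+1$ (Korhonen, 2021) and applies dynamic programming.
- **(T2)** If $G$ excludes a fixed minor, then for every $k\ge1$ its vertices can be partitioned in polynomial time into $k+1$ classes, such that deleting any one class leaves tree-width $O(k)$ (Demaine, Hajiaghayi, & Kawarabayashi, 2005).
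- **(T3)** Every graph of tree-width $w$ has a square grid minor of side $w^{\Omega(1)}$ (Chekuri & Chuzhoy, 2016).
- **(T4)** There is a rational constant $\gamma\in(0,1]$ such that, for every even $M\ge4$, some cubic graph on $M$ vertices has tree-width at least $\gamma M$. Cubic expanders have this property (Bollobás, 1988; Grohe & Marx, 2009).

### 2.3 Complexity Theory

Our randomized algorithms succeed with probability at least $2/3$. This can be amplified by repeating them and keeping the most probable output. We write $\mathbb P$ and $\mathbb E$ for probability and expectation over random choices, and reserve $\Pr$ for the network.

Let $B$ be a sum of independent $0/1$ variables with mean $\mu$. The Chernoff bounds give $\mathbb P(B\le\mu/2)\le\exp(-\mu/8)$, and $\mathbb P(B\ge b)\le2^{-b}$ for $b\ge6\mu$ (Mitzenmacher & Upfal, 2005). If a function of independent variables changes by at most $s_v$ when variable $v$ is changed, then it exceeds its mean by more than $u$ with probability at most $\exp(-2u^2/\sum_v s_v^2)$ (McDiarmid, 1989).

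The Exponential Time Hypothesis (ETH) asserts that 3SAT on $\nu$ variables needs time $2^{\Omega(\nu)}$. For our dichotomy we need a non-uniform assumption, but a much smaller bound suffices.

**Hypothesis 2.1** *There is a constant $a>0$ such that, for all large $\nu$, every circuit deciding 3SAT on $\nu$ variables has size at least $2^{\nu^a}$.*

## 3. Rank-Approximating MAP

We first define the problem and observe that it contains exact MAP on small subgraphs. We then prove a converse for bounded degree and cardinality.

### 3.1 Rank as a Fraction

**Definition 3.1 (rank-approximation of MAP)** *An explanation is $r$-good if fewer than $2^{-r}|\Omega|$ explanations are strictly more probable. Rank-MAP is the problem of finding an $r$-good explanation, given a MAP instance and a number $r\ge1$.*

This is $m$-rank-approximation with $m=\lceil2^{-r}|\Omega|\rceil$, with ties resolved in favor of the output. The $r$-good explanations form at least a $2^{-r}$ fraction of $\Omega$. An explanation that is at least as probable as an $r$-good one is itself $r$-good.

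The next lemma is the padding idea of Kwisthout (2015), with the rest of the graph serving as the padding.

**Lemma 3.2** *If all factors depend only on $X\subseteq\mathbf H$ and $|\Omega(X)|\le2^r$, then every $r$-good explanation is optimal.*

*Proof.* All extensions of an optimal assignment to $X$ are optimal. There are at least $2^{-r}|\Omega|$ of them, and each is strictly more probable than any non-optimal explanation. □

Thus Rank-MAP on $G$ is at least as hard as exact MAP on any subgraph with at most $r/\log c$ vertices.

### 3.2 Reduction to One Small Exact Instance

**Theorem 3.3** *For all constants $\Delta\ge1$ and $c\ge2$ there is a constant $C$ with the following property. If $G$ has maximum degree at most $\Delta$, an $r$-good explanation can be found in deterministic polynomial time with one exact MAP computation on an induced subgraph with at most $Cr$ vertices. In particular, it can be found in deterministic time $2^{O(\mathrm{tw}_{Cr}(G))}\,\mathrm{poly}$.*

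We optimize the most influential variables exactly and treat the others greedily. A similar split is used for threshold functions by Servedio (2007). The greedy step exploits the advantage over a random assignment that bounded degree provides (cf. Håstad, 2000).

Each factor involves at most $\Delta+1$ variables, so we can tabulate it. Replace all zero entries by a positive rational of polynomial length, chosen so small that every strict inequality between explanations is preserved. It then suffices to find an explanation that is $r$-good for $f=\sum_j\log\varphi_j$.

The *sensitivity* $s_v$ is the largest increase in $f$ that can result from changing only $v$. This increase depends only on the closed neighborhood $N[v]$. For each $v$, fix an assignment to $N[v]$ at which a change of $v$ gains $s_v$, and call it the *witness* of $v$. Put

$$q=c^{-(\Delta+1)},\qquad K=\Delta^2+1,\qquad k=\lceil2K^3q^{-2}(r+1)\rceil .$$

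A uniformly random explanation $\mathbf y$ agrees with any given witness with probability at least $q$. If $n\le k$, we solve the instance exactly. Otherwise we proceed as follows.

1. Let $Y$ consist of $k$ vertices of largest sensitivity, and let $X=N[Y]$. Then $|X|\le(\Delta+1)k=O(r)$.
2. Let $g(\mathbf x)=\mathbb E[f(\mathbf y)\mid\mathbf y_X=\mathbf x]$. This is a sum of terms on cliques of $G[X]$. Compute a maximizer $\mathbf x^*$, and let $g^*=g(\mathbf x^*)$.
3. Choose a maximal independent set $J$ in $G-N[X]$ greedily, in order of decreasing sensitivity.
4. Consider the experiment that sets $X$ to $\mathbf x^*$, draws all other values uniformly, and then resets each $v\in J$ to its best value. By the method of conditional expectations, find an outcome $\mathbf h$ for which $f(\mathbf h)$ is at least the expected value. Return $\mathbf h$.

*Proof.* No factor contains two vertices of $J$, so the gains from the resets add up. The value in step 4 is therefore a sum of terms that each depend on at most $\Delta+1$ drawn values, and its conditional expectations are easy to compute. All quantities that we compare are linear combinations of logarithms of table entries. The coefficients have common denominator $(c!)^{\Delta+1}$ and polynomially bounded numerators. Clearing the denominator and exponentiating makes every comparison exact, and turns step 2 into a MAP instance with rational factors.

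It remains to bound the rank of $\mathbf h$. Let

$$t=\min_{v\in Y}s_v,\qquad W=\sum_{v\notin N[X]}s_v .$$

If $t=0$, then $f$ depends only on $Y$ and $\mathbf h$ is optimal. So assume $t>0$.

*The output gains outside $X$.* The greedy choice ensures $\sum_{v\in J}s_v\ge W/(\Delta+1)\ge W/K$. For $v\in J$, the set $N[v]$ is disjoint from $X$. Resetting $v$ thus gains $s_v$ with probability at least $q$, and it never loses. Hence

$$f(\mathbf h)\ge g^*+qW/K. \tag{1}$$

*A random explanation loses inside $X$.* A vertex has at most $\Delta^2$ other vertices within distance two. So $Y$ contains at least $k/K$ vertices with pairwise disjoint closed neighborhoods. Let $B$ count those whose witness agrees with $\mathbf y$. These events are independent and are determined by $\mathbf y_X$. Changing these $B$ vertices raises $f$ by at least $Bt$, whatever the values outside $X$ are. Hence $g(\mathbf y_X)\le g^*-Bt$. Since $\mathbb E B\ge qk/K$, the inequality

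$$g(\mathbf y_X)\le g^*-\frac{qkt}{2K} \tag{2}$$

fails with probability at most $\exp(-qk/(8K))\le\exp(-(r+1))$.

*It rarely recovers outside $X$.* All sensitivities outside $X$ are at most $t$, and $|N[X]\setminus X|\le\Delta^2k$. Therefore $\sum_{v\notin X}s_v^2\le Kt(W+kt)$. We apply McDiarmid's inequality conditionally on $\mathbf y_X$. It shows that

$$f(\mathbf y)\le g(\mathbf y_X)+\frac{q(W+kt)}{2K} \tag{3}$$

fails with probability at most

$$\exp\Big(-\frac{q^2(W+kt)}{2K^3t}\Big)\le\exp\Big(-\frac{q^2k}{2K^3}\Big)\le\exp(-(r+1)).$$

When (2) and (3) both hold, we have $f(\mathbf y)\le g^*+qW/(2K)$, which is at most $f(\mathbf h)$ by (1). The fraction of explanations that beat $\mathbf h$ is therefore at most $2\exp(-(r+1))<2^{-r}$. The time bound follows from (T1). □

### 3.3 Discussion

For bounded degree and cardinality, Lemma 3.2 and Theorem 3.3 place Rank-MAP between exact MAP on subgraphs with $r/\log c$ vertices and exact MAP on subgraphs with $Cr$ vertices. This holds for every graph and needs no complexity assumption.

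The tree-width of the whole graph plays no role. For constant $\Delta\ge3$, a random $\Delta$-regular graph has tree-width $\Omega(n)$ with high probability. But for $k\le\sqrt n$ it also has $\mathrm{tw}_k\le3+O(k/\log n)$ with high probability (Mehta & Reichman, 2022, Theorem 9).

**Corollary 3.4** *Fix $\Delta\ge3$ and $c$. For almost every $\Delta$-regular graph $G$, and for every instance on $G$, an explanation in the top $n^{-\log n}$ fraction can be found in deterministic polynomial time.*

The algorithm does need bounded degree. On $\pm1$-valued variables, consider

$$f=-Lx_1x_2+(x_1+x_2)\sum_i z_i+f',$$

where $L$ is huge and $f'$ is a tiny function of further variables. The $z_i$ have high sensitivity, but they are irrelevant in the better half of $\Omega$, where $x_1\ne x_2$. The ranking there is decided by $f'$. We need a different method for such instances.

## 4. The Sufficiency of Low Tree-Width in Small Subgraphs

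From now on, degrees and cardinalities are arbitrary. We sample the values of a random cutset and optimize the other variables exactly. Combining sampling with exact computation in this way is familiar from inference (Bidyuk & Dechter, 2007). We prove a rank guarantee for it in Section 4.1, and construct suitable cutsets in Sections 4.2 and 4.3.

### 4.1 Sampling a Thin Cutset

A *$(p,w)$-cutset* is a random set $D\subseteq\mathbf H$ such that $\mathrm{tw}(G-D)\le w$ always holds and $\mathbb P(v\in D)\le p$ for every $v$. Such distributions underlie fractional tree-width fragility (Dvořák, 2016).

**Theorem 4.1** *If a $(p,w)$-cutset can be sampled in expected polynomial time, then an $r$-good explanation can be found in randomized time $2^{2pr}c^{O(w)}\,\mathrm{poly}$.*

One round of the algorithm draws $D$, and then draws $\lceil2^{2pr}\rceil$ uniform assignments to $D$. It extends each of them optimally to $\mathbf H$, using (T1) on $G-D$. We run four rounds and return the best explanation found. The analysis uses the entropy argument behind Shearer's inequality (Chung, Graham, Frankl, & Shearer, 1986).

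*Proof.* Let $A$ be the set of $r$-good explanations, and let $\mathbf x$ be uniform on $A$. Order the variables arbitrarily, write $\mathrm{Ent}$ for Shannon entropy, and put

$$a_v=\log|\Omega(v)|-\mathrm{Ent}(x_v\mid\mathbf x_{<v})\ \ge\ 0 .$$

By the chain rule, $\sum_va_v=\log|\Omega|-\log|A|\le r$. For a fixed set $D$, let $A_D$ be the projection of $A$ to $D$. Conditioning does not increase entropy, so

$$\log|A_D|\ \ge\ \mathrm{Ent}(\mathbf x_D)\ \ge\ \sum_{v\in D}\mathrm{Ent}(x_v\mid\mathbf x_{<v})\ =\ \log|\Omega(D)|-\sum_{v\in D}a_v .$$

For our random $D$, the sum $\sum_{v\in D}a_v$ has expectation at most $pr$. With probability at least $1/2$ it is at most $2pr$, and then $A_D$ has density at least $2^{-2pr}$ in $\Omega(D)$. In that case one of the sampled assignments lies in $A_D$ with probability at least $1-\exp(-1)$.

An assignment in $A_D$ has an $r$-good extension, so its optimal extension is $r$-good. Each round thus succeeds with probability above $0.31$, and four rounds succeed with probability above $3/4$. This leaves room to stop the sampler after polynomially many steps. □

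### 4.2 Graphs that Exclude a Minor

**Corollary 4.2** *If $G$ excludes a fixed minor, an $r$-good explanation can be found in randomized time $2^{O(\sqrt{r\log c})}\,\mathrm{poly}$.*

*Proof.* A uniformly random class of the partition in (T2) is a $(1/k,O(k))$-cutset. Apply Theorem 4.1 with $k=\lceil\sqrt{r/\log c}\,\rceil$. Rounding up costs a factor $c^{O(1)}$, which is polynomial. □

For bounded cardinality, we reach $r=\Theta(\log^2n)$ in polynomial time.

### 4.3 Arbitrary Graphs

We now show that a thin cutset exists whenever the small subgraphs have low tree-width.

**Theorem 4.3** *Given $G$ and integers $R\ge1$ and $w\ge2$ with $\mathrm{tw}_R(G)\le w$, an $\big(O(w\log^3n/R),\ O(w\log w)\big)$-cutset can be sampled in expected polynomial time.*

We construct separators that have two parts. A small part goes into the bags of a decomposition, and a thinly spread part goes into the cutset. This scheme follows the work of Bansal, Reichman, and Umboh (2017) on reducing tree-width by edge deletion. They start from the promise that a good deletion set exists. We have to derive the required fractional separators from the small subgraphs, and do so by sampling paths, in the manner of Grohe and Marx (2009).

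We may assume $w\le n$, as otherwise the empty cutset works. With $\gamma$ from (T4), put

$$\varepsilon=\frac{\gamma}{24},\quad \delta=\frac{\varepsilon}{32},\quad \beta=\frac{\varepsilon}{4},\quad \Lambda=\Big\lceil\frac{8(w+1)}{\gamma}\Big\rceil,\quad b=\lceil\log(16n)\rceil,\quad M=2\Lambda b,\quad \eta=\frac MR .$$

Thus $\Lambda=O(w)$ and $\eta=O(w\log n/R)$. When vertices have lengths, the length of a path is the sum over all its vertices, including the ends. Distances are defined accordingly.

**Lemma 4.4** *For $\varnothing\ne T\subseteq U\subseteq\mathbf H$, one can find in polynomial time numbers $\ell(v)\ge0$ with $\sum_{v\in U}\ell(v)\le\Lambda$ such that, in $G[U]$ with vertex lengths $\ell(v)+\eta$,*

$$\mathbb E_{s,t}\min\{1,\mathrm{dist}(s,t)\}\ge\varepsilon. \tag{4}$$

*Here $s$ and $t$ are independent and uniform in $T$.*

*Proof.* Maximizing the left side is a linear program with the usual shortest-path constraints. So we only need to prove that $\ell$ exists. Suppose that it does not.

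A *router* responds to each pair $(s,t)$, possibly at random, either with an $s$–$t$ path $P$ in $G[U]$ or with failure, in which case $P=\varnothing$. Its cost is the length of $P$, or 1 on failure. For fixed $\ell$, the least expected cost of a router is the left side of (4). The expected cost is affine in $\ell$ and in the router's probabilities. By the minimax theorem, a single router has expected cost below $\varepsilon$ for every admissible $\ell$. Taking $\ell=0$, and then putting all of $\Lambda$ on one vertex, gives

$$\mathbb P(\text{failure})<\varepsilon,\qquad \mathbb E|P|<\varepsilon/\eta,\qquad \mathbb P(v\in P)<\varepsilon/\Lambda\ \text{ for all } v .$$

Let $F$ be the graph on $M$ vertices from (T4). Map its vertices independently and uniformly into $T$. Orient its $3M/2$ edges arbitrarily, and call the router on the image of each edge with fresh randomness. Each of the following statements fails with probability at most $1/4$.

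(a) At most $6\varepsilon M$ edges fail.

(b) The paths contain at most $R$ vertices in total.

(c) Every vertex lies on at most $4b$ paths.

For (a) and (b) this is Markov's inequality. For (c), split the edges of $F$ into four matchings by Vizing's theorem. The paths of one matching are independent, and the expected number of them through $v$ is at most $\varepsilon M/(2\Lambda)\le b/6$. The Chernoff bound and a union bound give failure probability at most $4n2^{-b}\le1/4$.

Fix an outcome that satisfies all three statements. By (b), the union of the paths has a tree-decomposition with bags of size at most $w+1$. In each bag, replace every vertex by the ends of all edges of $F$ that are routed through it. Then add the ends of the failed edges to all bags.

Every edge of $F$ now lies in a bag. The paths of the edges at any one vertex of $F$ share an end, so the bags containing that vertex form a subtree. We have obtained a tree-decomposition of $F$ with bags of size at most

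$$8b(w+1)+12\varepsilon M\le\gamma M .$$

This contradicts $\mathrm{tw}(F)\ge\gamma M$. □

To round these lengths, we use the partitioning scheme of Călinescu, Karloff, and Rabani (2005). We include its short proof for vertex lengths.

**Lemma 4.5** *Let a graph $\Gamma$ have vertex lengths $\lambda(v)\ge0$ and $m$ centers, such that every vertex is within distance $\rho>0$ of a center. One can sample a set $Q$ with $\mathbb P(v\in Q)\le(1+\ln m)\lambda(v)/\rho$, such that each component of $\Gamma-Q$ lies within distance $2\rho$, measured in $\Gamma$, of a single center.*

*Proof.* Draw $\sigma$ uniformly from $[\rho,2\rho]$, and order the centers at random. A center $u$ *reaches* $v$ if $\mathrm{dist}(u,v)-\lambda(v)\le\sigma$. Assign $v$ to the first center $u$ that reaches it, and put $v$ in $Q$ if $\mathrm{dist}(u,v)>\sigma$.

The center of a vertex outside $Q$ reaches all neighbors of that vertex. So adjacent vertices outside $Q$ have the same center.

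The $j$-th closest center to $v$ puts $v$ in $Q$ only if $\sigma$ falls in an interval of length $\lambda(v)$ and this center precedes the $j-1$ closer ones. That has probability at most $\lambda(v)/(j\rho)$. Summing over $j$ gives the bound. □

**Lemma 4.6** *There are bounds $z=O(w\log w)$ and $p_0=O(w\log^2n/R)$ with the following property. For $\varnothing\ne T\subseteq U\subseteq\mathbf H$, one can sample $Z,D\subseteq U$ in expected polynomial time such that $|Z|\le z$, $\mathbb P(v\in D)\le p_0$ for all $v$, and every component of $G[U]-Z-D$ contains at most $(1-\beta)|T|$ vertices of $T$.*

*Proof.* If $\eta>\delta$, take $D=U$ and $Z=\varnothing$. Otherwise compute $\ell$ by Lemma 4.4, and put the at most $\Lambda/\delta$ vertices with $\ell(v)>\delta$ in $Z$. Let $G'$ be the rest of $G[U]$.

*First cut.* Apply Lemma 4.5 to $G'$ with all lengths equal to $\eta$, all vertices as centers, and $\rho=\delta$. Put the resulting set in $D$. Each vertex enters it with probability $O(\eta\log n)$. If no remaining component contains more than half of $T$, we are done.

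Otherwise, exactly one component does. It lies in a ball of $\eta$-radius $2\delta$ around some vertex $u$ of $G'$. Let $\Gamma$ be the subgraph of $G'$ induced by this ball. In a breadth-first tree of $\Gamma$ rooted at $u$, every downward path has $\eta$-length at most $2\delta$.

*Choosing few centers.* While this tree has a downward path of $\ell$-length at least $\delta$, take a deepest vertex at which such a path starts. Make it a center and remove its subtree from the tree. Finally, make $u$ a center.

Each removal takes away at least $\delta$ of the total $\ell$-length, so there are at most $\Lambda/\delta+1=O(w)$ centers. Since $\ell\le\delta$ on $\Gamma$, every vertex is joined to a center by a downward path of $\ell$-length at most $2\delta$. It is therefore within distance $4\delta$ of a center for the lengths $\ell+\eta$.

*Second cut.* Apply Lemma 4.5 to $\Gamma$ with these centers, the lengths $\ell+\eta$, and $\rho=4\delta$. This gives a set $Q$ with $\mathbb P(v\in Q)=O((\ell(v)+\eta)\log w)$.

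The expected number of vertices in $Q$ with $\ell(v)>\eta$ is $O(w\log w)$. Redraw $Q$ until their number is at most twice this bound, which at most doubles all probabilities. Add these vertices to $Z$, and add the rest of $Q$ to $D$. A vertex enters $D$ in this step with probability $O(\eta\log w)$. This establishes the bounds $z$ and $p_0$.

*Balance.* Any two vertices in one component of $\Gamma-Q$ are within distance $16\delta=\varepsilon/2$ in $G[U]$. If such a component contained more than $(1-\beta)|T|$ vertices of $T$, the left side of (4) would be less than $\varepsilon/2+2\beta=\varepsilon$, which is impossible. Every component of $G[U]-Z-D$ lies either in a component of $\Gamma-Q$, or in a component left by the first cut that has at most half of $T$. □

*Proof of Theorem 4.3.* If $p_0>\beta/4$, the cutset $D=\mathbf H$ satisfies the claimed bounds. Otherwise put $k=\lceil4z/\beta\rceil$, and start with $D=\varnothing$.

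We recursively process pairs $(U,S)$ of disjoint sets. The invariant is that $G[U]$ is connected, $|S|\le k$, and all neighbors of $U$ outside $U$ lie in $S\cup D$. The initial pairs are the components of $G$, with $S=\varnothing$. A pair is processed as follows.

1. Apply Lemma 4.6 to $U$ with $T=U$, obtaining $Z_1$ and $D_1$.
2. Apply it to $U\cup S$ with $T=S$, obtaining $Z_2$ and $D_2$. Both are empty if $S$ is empty. Redraw until $|D_2\cap S|\le\beta k/2$. By Markov's inequality, each draw succeeds with probability at least $1/2$.
3. Put $Z=Z_1\cup Z_2\cup(D_2\cap S)$, so that $|Z|\le\beta k$. Create the bag $S\cup Z$. Add $(D_1\cup D_2)\setminus Z$, which is a subset of $U$, to $D$.
4. For each component $U'$ of $G[U]-Z-D$, let $S'$ be the set of its neighbors in $S\cup Z$. Process $(U',S')$, and attach its bag to the current bag.

The set $U'\cup(S'\setminus Z)$ is connected and avoids $Z_2\cup D_2$. Hence $|S'\setminus Z|\le(1-\beta)|S|$ and $|S'|\le k$, so the invariant is maintained. Step 1 ensures $|U'|\le(1-\beta)|U|$, so the recursion has depth $O(\log n)$.

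The sets $U$ at any one depth are disjoint. Thus there are polynomially many calls, and each vertex belongs to the set $U$ of at most one call per depth. Conditionally on the earlier calls, it enters $D$ in that call with probability at most $3p_0$. In total, $\mathbb P(v\in D)=O(p_0\log n)=O(w\log^3n/R)$.

A vertex outside the final set $D$ belongs to $Z\cap U$ in exactly one call. It is then passed down through the sets $S'$ for as long as it has a neighbor in $U'$. So its bags form a subtree, and every edge of $G-D$ lies in a bag. The bags have size at most $2k$, which gives $\mathrm{tw}(G-D)=O(w\log w)$. □

Combining Theorems 4.1 and 4.3 gives our general upper bound.

**Result 4.7** *Given integers $R\ge1$ and $w\ge2$ with $\mathrm{tw}_R(G)\le w$, an $r$-good explanation can be found in randomized time*

$$c^{O(w\log w)}\cdot2^{O(rw\log^3n/R)}\cdot\mathrm{poly}.$$

*In particular, the top $c^{-R/\log^3n}$ fraction can be reached in time $c^{O(w\log w)}\,\mathrm{poly}$.*

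For comparison, by Lemma 3.2, reaching the top $c^{-R}$ fraction already includes exact MAP on every subgraph with $R$ vertices.

## 5. The Necessity of Low Tree-Width in Small Subgraphs

Lemma 3.2 transfers lower bounds from exact MAP to Rank-MAP. We use it to show that $\mathrm{tw}_r$ is the right parameter on every family of graphs, and that the square root in Corollary 4.2 is the right exponent.

Both proofs encode Independent Set with binary variables. Each edge gets a factor that is 0 if both ends equal 1, and 1 otherwise. Each vertex gets a factor that is 1 on the value 1, and $1/2$ on the value 0. The optimal explanations are then the maximum independent sets.

### 5.1 A Dichotomy

**Theorem 5.1** *Assume Hypothesis 2.1 and fix $c\ge2$. Let $\mathcal C$ be any set of pairs $(G,r)$, where $r$ is an integer with $1\le r\le n$. Rank-MAP restricted to $\mathcal C$ can be solved in randomized quasi-polynomial time if and only if $\mathrm{tw}_r(G)\le(\log n)^{O(1)}$ on $\mathcal C$.*

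The hardness proof uses grid minors, as Chandrasekaran, Srebro, and Harsha (2008) did for exact inference.

*Proof.* Sufficiency is Result 4.7 with $R=r$.

For necessity, suppose that an algorithm runs in time $2^{O(\log^d s)}$ on instances of size $s$. Suppose also that, for every $j$, some pair in $\mathcal C$ has $w=\mathrm{tw}_r(G)>(\log n)^j$. For this pair, choose $X$ with $|X|\le r$ and $\mathrm{tw}(G[X])=w$. By (T3), $G[X]$ has a grid minor of side $w^{\Omega(1)}$.

A 3SAT formula on $\nu$ variables reduces in polynomial time to Independent Set on a planar graph $P$ of maximum degree three (Garey & Johnson, 1977). A subdivision of $P$ can be embedded, in polynomial time, in a grid of side $\nu^{O(1)}$ (Valiant, 1981). Take $\nu=\lfloor w^\theta\rfloor$ for a sufficiently small absolute constant $\theta>0$. Given the grid minor, we can then compute a model of $P$ in $G[X]$. This consists of disjoint connected sets for the vertices of $P$, and a connecting edge for each edge of $P$.

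Put equality factors on the edges inside each set. Put the vertex factor on one member of each set, and the edge factors on the connecting edges. Let all other factors be 1. By Lemma 3.2, an $r$-good explanation yields a maximum independent set of $P$, and so decides the formula.

The network has size $n^{O(1)}$, so the algorithm takes time $2^{O(w^{d/j})}$. Amplify its success probability until one choice of random bits works for all $2^{O(\nu^3)}$ formulas. Hard-wire these bits, the pair $(G,r)$, and the grid minor. As $j$ grows, we obtain circuits of size $2^{\nu^{o(1)}}$ for infinitely many $\nu$. This contradicts Hypothesis 2.1. □

### 5.2 Planar Graphs

**Theorem 5.2** *Consider Rank-MAP with binary variables and planar explanation graphs.*

*(i) An algorithm with time $2^{\tau(r)}\,\mathrm{poly}$, for non-decreasing $\tau$, decides 3SAT with $m$ clauses in time $2^{\tau(O(m^2))}m^{O(1)}$.*

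*(ii) A polynomial-time algorithm for $r=\lceil\log^{2+\alpha}n\rceil$, for rational $\alpha>0$, decides it in time $2^{O(m^{2/(2+\alpha)})}$.*

*Proof.* 3SAT with $m$ clauses reduces to Vertex Cover, and hence to Independent Set, on a planar graph with $\nu=O(m^2)$ vertices (see Cygan et al., 2015, Chapter 14). Encode this instance as above. For (i), take $r=\nu$. For (ii), add isolated variables until $n\ge2^{\nu^{1/(2+\alpha)}}$, so that $r\ge\nu$. In both cases, every $r$-good explanation is optimal by Lemma 3.2. □

Thus neither $\sqrt r$ nor $\log^2n$ in Section 4.2 can be improved by a fixed power, unless 3SAT has a randomized algorithm with time $2^{m^{1-\Omega(1)}}$. Any bound $\tau(r)=o(\sqrt r)$ would contradict the randomized ETH.

### 5.3 Discussion

Table 1 summarizes the results. Blind sampling needs about $2^r$ trials in each of these settings.

| Explanation graph | Cardinality | Time, up to polynomial factors | Upper bound | Lower bound |
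|---|---|---|---|---|
| bounded degree | bounded | $2^{O(\mathrm{tw}_{Cr}(G))}$, deterministic | Theorem 3.3 | Lemma 3.2 |
| excludes a fixed minor | any | $2^{O(\sqrt{r\log c})}$ | Corollary 4.2 | Theorem 5.2 (planar, $c=2$) |
| any | any | $c^{O(w\log w)}$, if $\mathrm{tw}_R(G)\le w$ for $R=\lceil r\log^3n/\log c\rceil$ | Result 4.7 | Lemma 3.2, Theorem 5.1 |

Table 1: The cost of reaching the top $2^{-r}$ fraction of explanations

Three gaps remain. We do not know whether the factors $\log^3n$ and $\log w$ in Result 4.7 are needed. The constant $C$ in Theorem 3.3 is exponential in the degree. Finally, the algorithms of Section 4 are randomized, and we have no deterministic counterparts.

## 6. Conclusion

We asked which rank can be guaranteed for MAP when the tree-width is high. When explanations can be evaluated efficiently, the cost of reaching the top $2^{-r}$ fraction is governed by the subgraphs with about $r$ vertices. For bounded degree and cardinality, the problem is equivalent to exact MAP on these subgraphs, up to a constant factor in their size. For arbitrary graphs and bounded cardinality, their tree-width characterizes quasi-polynomial tractability, under Hypothesis 2.1. The known hardness of constant rank is the extreme case in which these subgraphs grow to the size of the whole graph. Short of that extreme, networks of high tree-width can admit much better guarantees than blind sampling provides.
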